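# De-randomized Gaussian Margin Certificates: Applications to Verification and Robust Generalization of Analytic Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case guarantees for a deterministic deep net usually rest on an upper bound for its Lipschitz constant, and such bounds can be exponentially loose in the depth. Methods based on Gaussian perturbations need no such bound, but they certify a stochastic or smoothed predictor. We show that for analytic predictors, e.g., transformers with GELU, softmax and layer normalization, random perturbations certify the worst case of the *unmodified* network.

Our main result is a randomized polynomial-time robustness certificate that uses only forward passes at complex points. It is sound for every analytic network. At any depth, it certifies a $(1-\epsilon)$ fraction of the radius given by the *exact* Lipschitz constants of the units, taken over a complex neighborhood of the input. It also has a guarantee in purely real terms, in which layer norms enter only through their logarithms. Both guarantees are NP-hard to achieve for ReLU-nets. The proof rests on a sharp, dimension-free Gaussian inequality for pseudoconvex sets. The same inequality gives a computable PAC-Bayes bound on the adversarial risk of the deterministic network.

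## 1 Introduction

A margin becomes a guarantee once it is divided by a Lipschitz constant. For deep nets that constant is usually replaced by a product of layer norms, which is far too large. Banerjee, Chen and Zhou (2020) proposed to avoid the product by comparing the deterministic net with a Gaussian perturbation of it. Their argument runs from the worst case to the average case: uniform bounds on gradients and Hessians imply that the two predictors behave alike. Those uniform bounds are again Lipschitz constants, however, and what one can measure is the perturbed net. This suggests the converse question.

*Can stability under random perturbations prove stability under all perturbations?*

For real perturbations the answer is no. A net can misclassify a tiny region that samples never visit, and the region can even be hidden cryptographically (Goldwasser et al., 2022). We show that the answer is yes when the net is analytic and the perturbations are complex. The analysis has three parts.

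### 1.1 De-randomization for Analytic Predictors

An analytic net can be evaluated at complex arguments. Call a complex point *bad* if a gate is undefined there, or if the real part of the margin is not positive. Suppose that a single bad point lies within distance $r$ of $a$, and let $v$ be a standard complex Gaussian vector. We prove that

$$
\mathbb P\big[\text{the disc }\{a+\zeta v:|\zeta|\le\rho\}\text{ contains a bad point}\big]\ \ge\ e^{-r^2/\rho^2}.
$$

The inequality involves neither the dimension nor the architecture, and linear classifiers attain equality. Thus no analytic net hides an adversarial example from random discs better than a linear classifier does.

### 1.2 Certificates without Lipschitz Bounds

For a net of depth $k$, a whole disc can be checked with $\widetilde O(k^2)$ forward passes. Checking independent discs then certifies a ball, with error probability $\delta$ over the algorithm's own coins. We prove three lower bounds on the certified radius in dimension $d$.

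- It is at least $1-\epsilon$ times the radius given by the exact complex Lipschitz constants. The algorithm never computes these constants.
- It is within a factor $O(\sqrt{d/\log d})$ of the largest complex ball on which all units are stable. This factor is optimal for membership queries.
- It is within a further factor $(9\log e\Lambda)^{k-1}$ of the largest *real* ball on which all units are stable, where $\Lambda$ is a one-layer norm.

The first two guarantees lose nothing with depth, width or weight size. For ReLU-nets, a loss exponential in depth is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 1.3 Posterior for PAC-Bayes: Random Discs

The inequality survives adding Gaussian noise to the center of the disc. Random discs can therefore serve as a PAC-Bayes posterior. This gives a bound with the effective-curvature and distance terms of Banerjee et al. (2020). It controls the risk of the deterministic net against an adversary who perturbs both input and weights, and evaluating it requires no search for attacks.

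Section 2 reviews earlier work. Section 3 presents the certificate, Section 4 the PAC-Bayes bound, and Section 5 the lower bounds. All proofs are in the appendices.

**Notation.** The perturbed variable $w\in\mathbb C^d$ may be the input, the weights, or both, and $|\cdot|$ is the Euclidean norm. A standard complex Gaussian vector has density $\pi^{-d}e^{-|w|^2}$. For open $\Omega\subseteq\mathbb C^d$, put

$$
r_\Omega(a)=\operatorname{dist}(a,\mathbb C^d\setminus\Omega),\qquad
R_\Omega(a,v)=\inf\{|\zeta|:\zeta\in\mathbb C,\ a+\zeta v\notin\Omega\}.
$$

The closed disc of radius $\rho$ in direction $v$ lies in $\Omega$ exactly when $R_\Omega(a,v)>\rho$. An upper semicontinuous function is *plurisubharmonic* (psh) if it is subharmonic on complex lines. An open set is *pseudoconvex* if it carries a psh exhaustion, that is, a psh function with relatively compact sublevel sets.

## 2 Related Work

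**Verification.** Exact verification of ReLU-nets is NP-hard (Katz et al., 2017). Efficient methods use linear relaxations (Zhang et al., 2018), semidefinite Lipschitz bounds (Fazlyab et al., 2019) or curvature bounds (Singla and Feizi, 2020). Salman et al. (2019) document the limits of layerwise convex relaxation. The exact local Lipschitz constant gives a natural benchmark (Hein and Andriushchenko, 2017). CLEVER (Weng et al., 2018) estimates it by sampling, but is not sound (Goodfellow, 2018). We know of no earlier sound polynomial-time method that provably matches such a benchmark at arbitrary depth.

**Randomized Smoothing.** Cohen et al. (2019) certify the majority vote of a classifier under Gaussian noise, with linear classifiers as the extremal case. Their certificate says nothing about the base classifier. Ours has a similar statistical form and concerns the base classifier itself.

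**PAC-Bayesian Bounds.** Margin de-randomization goes back to Langford and Shawe-Taylor (2002). Extensions to nets use norm products (Neyshabur et al., 2018), layerwise noise resilience (Nagarajan and Kolter, 2019), or derivative bounds (Banerjee et al., 2020; Lemire Paquin et al., 2026). For adversarial risk, Xiao et al. (2023) use norm products, Wei and Ma (2020) use worst-case Jacobians over the attack ball, and Mustafa et al. (2024) treat stochastic smoothed nets.

**Complex and Convex Geometry.** Sibony and Wong (1980) showed that bounds on a holomorphic function along sufficiently many complex lines imply a bound on a smaller ball; see also Alexander (1981). Our Lemma 2 is a sharp Gaussian form of this principle. Nazarov, Sodin and Volberg (2003) give other dimension-free estimates for analytic functions. For complements of zero sets, our Lemma 3 follows from Klartag (2018). Brieden et al. (2001) obtained the optimal ratio $\sqrt{d/\log d}$ for approximating radii of convex bodies, and our query lower bound follows their hidden-direction argument.

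## 3 Bounds for Analytic Predictors

Fix the correct label.

**Assumption 1.** The predictor consists of $N$ units $h_i$ in $k$ layers. Units in the first layer are affine functions of $w$ with real coefficients. Each later unit has the form

$$
h_i=\beta_i+\sum_j c_{ij}\,g_j(h_j),
$$

where $j$ ranges over earlier layers and the coefficients are real. Each gate $g_j$ is holomorphic on an open set $V_j\subseteq\mathbb C$ and real at real arguments. For each competing label, one *margin unit* equals the correct score minus the competing score, and its $V_i$ is the open right half-plane.

Products are included, since $4st=(s+t)^2-(s-t)^2$. So are reciprocals, inverse square roots, exp, tanh, softplus, SiLU and GELU. The assumption therefore covers attention, normalization, convolutions and skip connections.

Let $\Omega$ be the set of $w$ at which the units, evaluated in order, satisfy $h_i(w)\in V_i$. Real points outside $\Omega$ count as misclassified.

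At a base point $a\in\Omega$, choose *tolerances* $b_i>0$ such that the disc $D_i=\{s:|s-h_i(a)|<b_i\}$ lies in $V_i$ and $g_i$ is bounded on it. At a real base point one may take $b_i=1$ for a tanh unit and $b_i=h_i(a)$ for a margin unit. Define

$$
F_i=\frac{h_i-h_i(a)}{b_i},\qquad \Omega_a=\{w\in\Omega:|F_i(w)|<1\text{ for all }i\},
$$

$$
G=\max_i\sup_{\Omega_a}|\nabla F_i|,\qquad
\Lambda=\max\Big\{1,\ \max_i\frac1{b_i}\sum_j|c_{ij}|\sup_{D_j}\big|g_j-g_j(h_j(a))\big|\Big\}.
$$

Thus $1/G$ is the smallest ratio of a tolerance to the exact Lipschitz constant of its unit. The number $\Lambda$ is computed one unit at a time and involves no product across layers.

For real $a$, let $r_{\mathbb C}$, $r_{\mathbb R}$ and $r_{\rm adv}$ be the distances from $a$ to $\mathbb C^d\setminus\Omega_a$, $\mathbb R^d\setminus\Omega_a$ and $\mathbb R^d\setminus\Omega$. Then

$$
1/G\ \le\ r_{\mathbb C}\ \le\ r_{\mathbb R}\ \le\ r_{\rm adv}.
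$$

Both $\Omega$ and $\Omega_a$ are pseudoconvex (Lemma 1).

### 3.1 Bounds for Stochastic vs. Deterministic Analytic Predictors

The first result says that random discs detect every nearby failure.

**Theorem 1.** *Let $U\subseteq\mathbb C^d$ be pseudoconvex, and let $z,v$ be independent standard complex Gaussian vectors. For every $a\in\mathbb C^d$, $\sigma\ge0$ and $\rho>0$,*

$$
\mathbb P\big[R_U(a+\sigma z,v)\le\rho\big]\ \ge\ \frac{\rho^2}{\sigma^2+\rho^2}\exp\Big(-\frac{r_U(a)^2}{\sigma^2+\rho^2}\Big). \tag{1}
$$

*Equality holds when $U$ is the complement of a complex hyperplane. For $\sigma=0$ it also holds for half-spaces.*

For $\sigma=0$, the proof fixes all coordinates of $v$ except the one pointing at the nearest failure. The values of this coordinate for which the disc is safe form a planar set of logarithmic capacity at most $r_U(a)/\rho$. Among such sets, a centered disc has the largest Gaussian measure. A heat-flow argument then adds the noise $\sigma z$.

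The second result says that random discs rarely raise false alarms.

**Theorem 2.** *Under Assumption 1, let $a\in\Omega$ be real and write $R=R_{\Omega_a}(a,v)$. For $\rho>0$ and $0<\epsilon\le1/8$,*

$$
\mathbb P[R\le\rho]\le\frac{201Nd}{\epsilon^4}\exp\Big(-\frac{1-5\epsilon}{G^2\rho^2}\Big), \tag{2}
$$

$$
\mathbb P[R\le\rho]\le\exp\Big(-\big(r_{\mathbb C}/\rho-\sqrt d\big)_+^2\Big). \tag{3}
$$

*Moreover,*

$$
r_{\mathbb C}\ge r_{\mathbb R}\,(9\log e\Lambda)^{-(k-1)}. \tag{4}
$$

No Hessian appears in (2), because holomorphic functions have no drift along complex Brownian motion. The constants in the exponents of (1) and (2) agree as $\epsilon\to0$, which is what allows a $(1-\epsilon)$ guarantee.

### 3.2 Main Result: Certifying Deterministic Analytic Predictors

The algorithm takes a real point $a\in\Omega$, a radius $r$, and parameters $\lambda\ge1$, $\epsilon\in(0,1/8]$, $\delta\in(0,1/3]$. Set

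$$
\rho=\frac r{\sqrt\lambda},\quad
M=\Big\lceil e^\lambda\log\frac1\delta\Big\rceil,\quad
J=\Big\lceil\frac k\epsilon\log\frac{4k\Lambda}{\epsilon^2}\Big\rceil,\quad
K=\Big\lceil\frac{4\pi J}\epsilon\Big\rceil,\quad
\rho_l=\rho(1-\epsilon)^{l/k-1}.
$$

> **Certify.** Draw $M$ independent standard complex Gaussian directions. For each direction $v$, each $l=1,\dots,k$ and each $K$-th root of unity $\omega$, run a forward pass at $a+\rho_l\omega v$. Reject as soon as some unit has $|F_i|>1-\epsilon$. If this never happens, accept.

**Theorem 3.** *Under Assumption 1, Certify makes $O\big(Mk^2\epsilon^{-2}\log(k\Lambda/\epsilon)\big)$ forward passes.*

*(a) If any point within distance $r$ of $a$ is misclassified, it accepts with probability at most $\delta$.*

*It accepts with probability at least $1-\delta$ in each of the following cases.*

*(b) $r\le\dfrac{1-6\epsilon}{G}$ and $\lambda\ge\dfrac1{3\epsilon}\log\dfrac{402Nd}{\epsilon^4\delta^2}$.*

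*(c) $r\le\dfrac{r_{\mathbb C}}\alpha$, where $\alpha=\dfrac{\sqrt d+\sqrt{\log(M/\delta)}}{(1-\epsilon)^2\sqrt\lambda}$.*

*(d) $r\le\dfrac{r_{\mathbb R}}{\alpha\,(9\log e\Lambda)^{k-1}}$.*

Part (a) assumes nothing about $G$ or about how the net was produced. In particular, it holds for a net built by an adversary.

Part (b) needs $M=(Nd/\epsilon\delta)^{O(1/\epsilon)}$ directions, which is polynomial for fixed $\epsilon$. Far fewer suffice at a small cost in radius. With $\lambda=1$ and $\epsilon=1/10$, only $\lceil e\log(1/\delta)\rceil$ directions are drawn. The same proof then certifies $r=c/\big(G\sqrt{\log(Nd/\delta)}\big)$ for an absolute constant $c$. In part (c), taking $\lambda=\log(ed)$ gives $\alpha=O(\sqrt{d/\log d})$ for fixed $\delta$.

The set $\Omega_a$ grows with the tolerances. Hence (b)–(d) also hold with the benchmarks computed from any *smaller* tolerances, which the algorithm need not know.

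The shrinking circles keep the number of forward passes polynomial in depth. Once the earlier layers are controlled on one disc, the next layer is close to a polynomial of degree $J$ on a slightly smaller disc. This holds even if the net has degree $2^k$.

**Example 1 (feed-forward nets).** Let $h^1=W_1x$ and $h^{l+1}=W_{l+1}g(h^l)$, with $h^k$ the margin units. Suppose $\|W_l\|\le s$, and $g$ is holomorphic with $|g''|\le A$ on the strip $|\operatorname{Im}|<1$. Let $\mu$ be the margin at $x$. Let $\kappa\ge1$ bound the norms of the Jacobians $\mathcal J_{l,j}=\partial h^l/\partial h^j$ at $x$.

Take hidden tolerances $b=\min\{1,(2Ask\kappa)^{-1}\}$. At any point of $\Omega_a$, the Jacobians $\mathcal J'$ satisfy

$$
\mathcal J'_{l,j}=\mathcal J_{l,j}+\sum_{m=j}^{l-1}\mathcal J'_{l,m+1}(\mathcal J'_{m+1,m}-\mathcal J_{m+1,m})\mathcal J_{m,j}.
$$

Their largest norm $\kappa'$ therefore obeys $\kappa'\le\kappa+k\kappa'(sAb)\kappa$, so $\kappa'\le2\kappa$. This gives $1/G\ge\min\{b,\mu\}/(2\kappa s)$. The estimate, in the style of Wei and Ma (2020), shows that the complex benchmark need not decay exponentially with depth. Certify also benefits from any cancellations that this estimate ignores. ∎

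**Example 2 (certifying derivative bounds).** Let $\Phi$ be continuous and psh on $\Omega$. Examples are the gradient norm and the Hessian spectral norm of a score. Except with probability $\delta$, the following holds for $M$ random discs of radius $\rho$. If they all lie in $\Omega$, then so does the closed ball $B$ of radius $r$ about $a$, and

$$
\max_B\Phi\le\max_{\text{discs}}\Phi .
$$

To see this, apply (1) with $\sigma=0$ to $\Omega$ if $B\not\subseteq\Omega$, and to $\{\Phi<\max_B\Phi\}$ otherwise. So on a ball, the gradient and Hessian norms that Banerjee et al. (2020) assume bounded can be certified by sampling. ∎

## 4 PAC-Bayes Bounds for the Adversarial Risk

Now let $w=(\theta,x)$, with weights $\theta\in\mathbb C^p$, and write $\Omega^y$ for the set $\Omega$ of label $y$. Before seeing the data, fix $\theta_0\in\mathbb R^p$, prior scales $\omega_j>0$, an input scale $\tau>0$, a radius $\rho>0$ and $\eta\in(0,1)$. After training, choose $\theta^\dagger\in\mathbb R^p$ and posterior scales $0<\nu_j\le\omega_j$. Put

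$$
A=\operatorname{diag}(\nu_1,\dots,\nu_p,\tau,\dots,\tau).
$$

For a distribution $W$ on examples, define

$$
\ell^{\rm adv}_\gamma(W)=\mathbb P_{(x,y)\sim W}\big[\exists\,u\in\mathbb R^d,\ |u|\le\gamma:\ (\theta^\dagger,x)+Au\notin\Omega^y\big],
$$

$$
\ell^{\rm disc}(W)=\mathbb P_{(x,y)\sim W,\,z,\,v}\big[R_{\Omega^y}\big((\theta^\dagger,x)+Az,\ Av\big)\le\rho\big].
$$

The first loss dominates the usual adversarial risk at input radius $\gamma\tau$. It also lets the adversary change the weights separately for each example.

**Theorem 4.** *Under Assumption 1, with probability at least $1-\delta$ over $S\sim D^n$, simultaneously for all $\theta^\dagger$, $\nu$ and $\gamma\ge0$,*

$$
\ell^{\rm adv}_\gamma(D)\le\Big(1+\frac1{\rho^2}\Big)e^{\frac{\gamma^2}{1+\rho^2}}
\Bigg[a_\eta\,\ell^{\rm disc}(S)+\frac{b_\eta}n\Bigg(2\sum_{j=1}^p\log\frac{\omega_j^2}{\nu_j^2}+\sum_{j=1}^p\frac{(\theta_j^\dagger-\theta_{0,j})^2}{\omega_j^2}+\log\frac1\delta\Bigg)\Bigg],
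$$

*where $a_\eta=\log(1/\eta)/(1-\eta)$ and $b_\eta=1/(1-\eta)$.*

For $\rho=\gamma=1$ the leading factor is below $3.3$. Nothing is assumed about the size of the inputs or derivatives at test points. The empirical term can be bounded by Monte Carlo sampling. Each sampled disc is checked as in Certify, with its complex center as base point, and counts as a loss unless it passes (Lemma 4).

**Example 3 (effective curvature).** Let $\mathcal H$ be the Hessian of the training loss, and take $\nu_j^{-2}=\max\{\mathcal H_{jj},\omega_j^{-2}\}$. The first sum becomes $\sum_j\log\max\{\omega_j^2\mathcal H_{jj},1\}$, the effective curvature of Banerjee et al. (2020). The second is their weighted distance from initialization. ∎

## 5 Lower Bounds for Non-smooth and Analytic Predictors

The next result shows that analyticity is needed, that $r_{\rm adv}$ cannot replace our benchmarks, and that sampling cannot improve the ratio in Theorem 3(c). The reductions are of a standard kind.

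**Theorem 5.**

*(a) Fix $c<1$. Consider ReLU-nets of depth $k\ge d$, with weights bounded by $2$ and margin $1$ at the origin. It is NP-hard to distinguish the following cases: the margin is constant and every unit is $(\sqrt d+1)$-Lipschitz on $\mathbb R^d$; or a point of norm at most $2^{-ck}$ is misclassified.*

*(b) For three-layer nets with squaring gates, it is NP-hard to distinguish $r_{\rm adv}\le\sqrt d$ from $r_{\rm adv}=\infty$.*

*(c) Suppose a randomized algorithm makes $T$ membership queries to a convex open set in $\mathbb C^d$. Suppose it accepts the unit ball with probability at least $2/3$, and accepts any set omitting a real point of norm $r$ with probability at most $1/3$. Then $T\ge e^{dr^2/2}/12$.*

The construction for (a) ends in a chain of doubling layers. Merging the chain into one weight $\Lambda$ gives a hardness gap polynomial in $\Lambda$ at depth four. In Theorem 3(d), the loss at fixed depth is polylogarithmic in $\Lambda$.

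## 6 Conclusions

For analytic predictors, a failure at one point is visible from random complex discs at a sharp, dimension-free rate. This yields sound polynomial-time certificates for unmodified networks, and PAC-Bayes bounds for their adversarial risk.

The depth-independent guarantees are relative to complex benchmarks, which can be much smaller than $r_{\rm adv}$. By Theorem 5(b), some such gap is unavoidable in the worst case. We have run no experiments, so the size of the gap on trained networks remains open.

## A Gaussian Distributions on Pseudoconvex Sets: Technical Results

We use two classical facts.

**Fact 1** (Demailly, 2012, Chapter I, Theorem 7.2). If $U\subsetneq\mathbb C^d$ is pseudoconvex, then $-\log r_U$ is psh on $U$, and $-\log R_U$ is psh on $U\times\mathbb C^d$.

**Fact 2** (Ransford, 1995, Theorems 5.3.5, 5.2.1 and 3.6.9). Let $E\subset\mathbb C$ be compact with positive area.

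- Its logarithmic capacity satisfies Pólya's inequality $\operatorname{area}(E)\le\pi\operatorname{cap}(E)^2$.
- The Green function of the unbounded component of $\mathbb C\setminus E$ satisfies $g_E(\zeta)=\log|\zeta|-\log\operatorname{cap}(E)+o(1)$ at infinity.
- If $u$ is subharmonic on $\mathbb C$, $u\le0$ on $E$, and $u\le\log|\zeta|+O(1)$ at infinity, then $u\le g_E$ on that component. This is the extended maximum principle applied to $u-g_E$.

**Lemma 1.** *The sets $\Omega$ and $\Omega_a$ are pseudoconvex. So is $\{w\in\Omega:\Phi(w)<c\}$ for every continuous psh function $\Phi$.*

*Proof.* Start from $\mathbb C^d$, with exhaustion $|w|^2$, and impose the constraints one unit at a time. Suppose $U$ has a continuous psh exhaustion $\psi$, the function $h$ is holomorphic on $U$, and $V\subsetneq\mathbb C$ is open. On $U\cap h^{-1}(V)$, the function

$$
-\log\operatorname{dist}(h,\mathbb C\setminus V)=\sup_{c\notin V}\big(-\log|h-c|\big)
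$$

is a continuous supremum of pluriharmonic functions, and hence is psh. Its maximum with $\psi$ is an exhaustion of $U\cap h^{-1}(V)$. Taking $V=V_i$ gives $\Omega$, and taking $V=D_i$ gives $\Omega_a$. For the last claim, use the exhaustion $\max\{\psi,1/(c-\Phi)\}$. ∎

**Lemma 2.** *For pseudoconvex $U$, we have $\mathbb P[R_U(a,v)\le\rho]\ge e^{-r_U(a)^2/\rho^2}$.*

*Proof.* Write $r=r_U(a)$. The cases $r=0$ and $r=\infty$ are trivial. Otherwise, Fact 1 shows that $H(v)=-\log R_U(a,v)$ is psh on $\mathbb C^d$. By definition,

$$
H(\zeta v)=H(v)+\log|\zeta|,\qquad H(v)\le\log(|v|/r).
$$

Choose a unit vector $e$ with $a+re\notin U$. Then $H(e)=-\log r$.

Fix $v'\perp e$ and set $u(\zeta)=H(\zeta e+v')+\log\rho$. This function is subharmonic, and is at most $\log|\zeta|+O(1)$ at infinity. Also, $R_U(a,\zeta e+v')>\rho$ exactly on the open set $\{u<0\}$.

By homogeneity and the sub-mean inequality at $e$, for every $T>0$,

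$$
\frac1{2\pi}\int_0^{2\pi}u(Te^{i\varphi})\,d\varphi
=\log(T\rho)+\frac1{2\pi}\int_0^{2\pi}H\big(e+T^{-1}e^{-i\varphi}v'\big)\,d\varphi
\ \ge\ \log\frac{T\rho}r .
$$

Let $E\subseteq\{u<0\}$ be compact with positive area. By Fact 2, the left side is at most $\log T-\log\operatorname{cap}(E)+o(1)$ as $T\to\infty$. Thus $\operatorname{cap}(E)\le r/\rho$. Pólya's inequality and inner regularity give

$$
\operatorname{area}\{u<0\}\le\pi r^2/\rho^2 .
$$

Now decompose the Gaussian direction as $v=\zeta e+v'$. The coordinate $\zeta$ is a standard complex Gaussian independent of $v'$. Its density decreases radially, so among sets of a given area the centered disc has the largest probability. Hence $\mathbb P[u(\zeta)<0\mid v']\le1-e^{-r^2/\rho^2}$. Averaging over $v'$ proves the lemma. ∎

**Lemma 3.** *For pseudoconvex $U\subsetneq\mathbb C^d$,*

$$
\mathbb E\,e^{-r_U(a+\sigma z)^2/\rho^2}\ge\frac{\rho^2}{\sigma^2+\rho^2}\,e^{-r_U(a)^2/(\sigma^2+\rho^2)}.
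$$

*Proof.* Assume $\sigma>0$. Gradients here are taken in $\mathbb R^{2d}$. The function $s=r_U^2$ is locally Lipschitz, and $|\nabla s|^2=4s$ almost everywhere.

By Fact 1, $\log s$ is superharmonic on $U$. Therefore $\int\nabla\log s\cdot\nabla\psi\ge0$ for every nonnegative Lipschitz $\psi$ with compact support in $U$. Take $\psi=\varphi\,(s-c)_+$, where $c>0$ and $\varphi\ge0$ is Lipschitz with compact support in $\mathbb C^d$. This gives

$$
\int_{\{s>c\}}\frac{s-c}s\,\nabla s\cdot\nabla\varphi+4\int_{\{s>c\}}\varphi\ \ge0 .
$$

Let $c\downarrow0$. Since $\nabla s=0$ off $U$, we obtain

$$
\int\nabla s\cdot\nabla\varphi\ge-4\int\varphi . \tag{5}
$$

As $|\nabla s|$ grows at most linearly, a cutoff extends (5) to locally Lipschitz $\varphi\ge0$ for which $\varphi$ and $\nabla\varphi$ have Gaussian decay.

For $0<t\le\sigma^2$, let $q$ be the density of $a+\sqrt t\,z$, so that $\partial_tq=\frac14\Delta q$. Put

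$$
\tau=\sigma^2+\rho^2-t,\qquad u=\tau^{-1}e^{-s/\tau},\qquad I(t)=\int uq .
$$

Direct computation gives, almost everywhere,

$$
\partial_tu=\Big(\frac1\tau-\frac s{\tau^2}\Big)u,\qquad
-\nabla u\cdot\nabla q=\frac1\tau\nabla s\cdot\nabla(uq)+\frac{4s}{\tau^2}\,uq .
$$

Integrating by parts and applying (5) with $\varphi=uq$,

$$
I'(t)=\int q\,\partial_tu-\frac14\int\nabla u\cdot\nabla q
=\frac1\tau\Big(\int uq+\frac14\int\nabla s\cdot\nabla(uq)\Big)\ge0 .
$$

The inequality $I(\sigma^2)\ge I(0+)$ is the claim. ∎

*Proof of Theorem 1.* The case $U=\mathbb C^d$ is trivial. Otherwise, apply Lemma 2 conditionally on $z$, and then Lemma 3.

For a half-space or the complement of a complex hyperplane, $R_U(w,v)=r_U(w)/|v_1|$, where $v_1$ is the complex normal coordinate. So Lemma 2 is an equality. For the hyperplane, $r_U(a+\sigma z)$ has the law of $|r_U(a)+\sigma z_1|$, and a Gaussian integral gives equality in Lemma 3. ∎

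## B De-randomized Margin Certificates: Analytic Predictors

### B.1 Proof of Theorem 2

For $c<1$, let $\mathcal K_c=\{w\in\Omega_a:\max_i|F_i(w)|\le c\}$. This set is closed in $\mathbb C^d$. Indeed, at a limit point, induction over the layers shows that each unit is defined, continuous, and satisfies the same bound.

A continuous path in $\Omega_a$ therefore cannot exit while $\max_i|F_i|$ stays at most some $c<1$. Integrating gradients along a segment gives

$$
w\in\mathcal K_c,\quad|w'-w|<(1-c)/G\quad\Longrightarrow\quad w'\in\Omega_a . \tag{6}
$$

In particular, $r_{\mathbb C}\ge1/G$. We also use Gaussian concentration in the form

$$
\mathbb P[|v|\ge\sqrt d+t]\le e^{-t^2}\qquad(t\ge0). \tag{7}
$$

*Proof of (2).* Put $t=1/(G\rho)$. If $t<1$, the right side of (2) exceeds one, so assume $t\ge1$.

Let $B_s$ be complex Brownian motion, normalized so that $B_1$ is standard. Stop $a+B_s$ when $\max_i|F_i|$ first reaches $1-\epsilon$. For $|\omega|=1$, the function $\operatorname{Re}(\omega F_i)$ is harmonic with gradient norm at most $G$. Along the stopped path it is therefore a martingale started at zero, with quadratic variation at most $G^2\rho^2/2$ up to time $\rho^2$. By the exponential martingale inequality, it reaches $(1-\epsilon)^2$ by that time with probability at most $e^{-(1-\epsilon)^4t^2}$.

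Let $\omega$ range over the roots of unity of order $\lceil1/\epsilon\rceil\le2/\epsilon$. Since $\cos(\pi\epsilon)\ge1-\epsilon$, stopping forces one of these martingales to reach $(1-\epsilon)^2$. For fixed $|\zeta|\le\rho$, the vector $\zeta v$ has the law of $B_{|\zeta|^2}$. Hence

$$
\mathbb P[a+\zeta v\notin\mathcal K_{1-\epsilon}]\le\frac{2N}\epsilon\,e^{-(1-4\epsilon)t^2}. \tag{8}
$$

Put $Z=\sqrt d+t$. The disc $|\zeta|\le\rho$ contains a net of mesh $\epsilon\rho/(2Z)$ with at most $(1+4Z/\epsilon)^2\le25Z^2/\epsilon^2$ points. Suppose $|v|\le Z$ and every net point maps into $\mathcal K_{1-\epsilon}$. Then every point $a+\zeta v$ of the disc is within $\epsilon\rho/2<\epsilon/G$ of $\mathcal K_{1-\epsilon}$. By (6), $R>\rho$.

Combining (7) and (8),

$$
\mathbb P[R\le\rho]\le e^{-t^2}+\frac{50NZ^2}{\epsilon^3}\,e^{-(1-4\epsilon)t^2}.
$$

Finally, $Z^2\le4dt^2\le4d\,e^{\epsilon t^2}/\epsilon$, which gives (2).

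*Proof of (3).* Use $R\ge r_{\mathbb C}/|v|$ and (7).

*Proof of (4).* Fix a finite $s_1\le r_{\mathbb R}$. First-layer units are affine with real gradients, so they satisfy $|F_i|<1$ on the open complex ball of radius $s_1$ about $a$.

Suppose all layers before $l$ satisfy this on the ball of radius $s\le s_1$, and let $F=F_i$ belong to layer $l$. On that ball $F$ is holomorphic and $|F|\le\Lambda$. At its real points, $|F|\le1$.

Put $s'=s/(3\log e\Lambda)$. Consider $w=a+x+iy$ with $x,y$ real, $y\ne0$ and $|w-a|<s'$. The function

$$
f(\zeta)=F\Big(a+x+\frac{s\zeta}2\,\frac y{|y|}\Big)
$$

is holomorphic near the closed unit disc. It is bounded by $\Lambda$ there, and by $1$ on $[-1,1]$. The point $w$ corresponds to $\zeta=i\beta$, where $\beta=2|y|/s<1$.

In the upper half-disc, the semicircle has harmonic measure $\frac4\pi\arctan\beta$ at $i\beta$. Since $\log|f|$ is subharmonic,

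$$
\log|F(w)|\le\frac4\pi\,\beta\log\Lambda\le\frac8{3\pi}<1 .
$$

Thus $|F|<3$ on the ball of radius $s'$. As $F(a)=0$, the Schwarz lemma gives $|F|<1$ on the ball of radius $s'/3$. Each layer after the first therefore costs a factor of at most $9\log e\Lambda$. ∎

### B.2 Proof of Theorem 3

Say that a direction $v$ *passes* if none of its $kK$ forward passes causes rejection.

**Lemma 4.** *Let $a\in\Omega$ be real or complex. If $v$ passes, then $R_{\Omega_a}(a,v)>\rho$. If $R_{\Omega_a}(a,v)\ge\rho/(1-\epsilon)^2$, then $v$ passes.*

*Proof.* Write $f_i(\zeta)=F_i(a+\zeta v)$, so that $f_i(0)=0$.

For the second claim, the Schwarz lemma gives $|f_i(\zeta)|\le(1-\epsilon)^2|\zeta|/\rho$. All sampled points have $|\zeta|\le\rho/(1-\epsilon)$, so $|f_i|\le1-\epsilon$ at each of them.

For the first claim, we use only that $|f_i|\le1-7\epsilon/8$ at the sampled points. We prove by induction on $l$ that all units in layers $1,\dots,l$ satisfy $|f_i|<1$ on $|\zeta|\le\rho_l$. For $l=1$ this holds because $f_i$ is linear.

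Let $l>1$, and let $f=f_i$ belong to layer $l$. By the induction hypothesis, $f$ is holomorphic near the disc $|\zeta|\le\rho_{l-1}$ and bounded by $\Lambda$ on it. Let $P$ be its Taylor polynomial of degree $J$. We have $\rho_l/\rho_{l-1}=(1-\epsilon)^{1/k}\le1-\epsilon/k$. On $|\zeta|=\rho_l$, Cauchy's estimates therefore give

$$
|f-P|\le\Lambda\sum_{j>J}(1-\epsilon/k)^j\le\frac{\Lambda k}\epsilon\,e^{-J\epsilon/k}\le\frac\epsilon4 .
$$

Let $m$ be the maximum of $|P|$ on this circle. By Bernstein's inequality, the angular derivative of $P$ is at most $Jm$. Every point of the circle is within angle $\pi/K$ of a sampled point, so

$$
m\le1-\frac{7\epsilon}8+\frac\epsilon4+\frac{\pi J}K\,m\le1-\frac{5\epsilon}8+\frac\epsilon4\,m .
$$

Hence $m\le1-3\epsilon/8$, and $|f|\le1-\epsilon/8$ on the circle. The maximum principle extends this bound to the disc. Since $\rho_k=\rho$, the claim follows. ∎

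The slack in this proof allows finite precision. It suffices to compute each $F_i$ within $\epsilon/16$ and to reject above $1-15\epsilon/16$. While all $|F_j|\le1-\epsilon/2$, Cauchy's estimate shows that a layer amplifies errors by at most $2\Lambda/\epsilon$. So $O(k\log(\Lambda/\epsilon))$ bits of accuracy per unit are enough.

*Proof of Theorem 3.* The number of forward passes is at most $MkK$.

(a) A misclassified point within distance $r$ implies $r_{\mathbb C}\le r$. By Lemmas 1, 2 and 4, each direction passes with probability at most $1-e^{-r^2/\rho^2}=1-e^{-\lambda}$. All $M$ pass with probability at most $\exp(-Me^{-\lambda})\le\delta$.

For the other parts, put $\rho'=\rho/(1-\epsilon)^2$. By Lemma 4, the rejection probability is at most $M\,\mathbb P[R\le\rho']$.

(b) The hypothesis on $r$ gives

$$
\frac{1-5\epsilon}{G^2\rho'^2}\ge\frac{(1-5\epsilon)(1-4\epsilon)}{(1-6\epsilon)^2}\,\lambda\ge(1+\epsilon)(1+2\epsilon)\lambda\ge(1+3\epsilon)\lambda .
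$$

Also $M\le2e^\lambda/\delta$. By (2), the rejection probability is at most $402Nd\,\epsilon^{-4}\delta^{-1}e^{-3\epsilon\lambda}\le\delta$.

(c) Here $r_{\mathbb C}/\rho'\ge\sqrt d+\sqrt{\log(M/\delta)}$, so (3) gives $\mathbb P[R\le\rho']\le\delta/M$.

(d) This follows from (c) and (4). ∎

## C De-randomized PAC-Bayes Bound for the Adversarial Risk

We use the following consequence of Catoni (2007, Theorem 1.2.6). Fix a $\{0,1\}$-valued loss, a prior $\mathcal P$ and $\eta\in(0,1)$. With probability at least $1-\delta$, every posterior $\mathcal Q$ satisfies

$$
\ell(\mathcal Q,D)\le a_\eta\,\ell(\mathcal Q,S)+b_\eta\,\frac{KL(\mathcal Q\|\mathcal P)+\log(1/\delta)}n . \tag{9}
$$

*Proof of Theorem 4.* Take hypotheses to be pairs $(c,u)\in\mathbb C^d\times\mathbb C^d$, with loss

$$
\mathbf 1\big[R_{\Omega^y}(c+(0,x),u)\le\rho\big].
$$

For each $y$ this is the indicator of a closed set, and it does not depend on the training sample.

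Let $\mathcal Q$ be the law of $((\theta^\dagger,0)+Az,\ Av)$. Define $\mathcal P$ in the same way, with $\theta_0,\omega_j$ in place of $\theta^\dagger,\nu_j$. Then $\ell(\mathcal Q,W)=\ell^{\rm disc}(W)$. The input coordinates have the same law under both measures, so

$$
KL(\mathcal Q\|\mathcal P)=\sum_j\frac{(\theta_j^\dagger-\theta_{0,j})^2}{\omega_j^2}+2\sum_j\Big(\log\frac{\omega_j^2}{\nu_j^2}+\frac{\nu_j^2}{\omega_j^2}-1\Big).
$$

The terms $\nu_j^2/\omega_j^2-1$ are nonpositive and may be dropped.

Suppose that $(x,y)$ incurs adversarial loss at radius $\gamma$. Then $A^{-1}(\theta^\dagger,x)$ is within distance $\gamma$ of the complement of the pseudoconvex set $A^{-1}\Omega^y$. Apply Theorem 1 with $\sigma=1$ and average over $(x,y)\sim D$:

$$
\ell^{\rm disc}(D)\ge\frac{\rho^2}{1+\rho^2}\,e^{-\gamma^2/(1+\rho^2)}\,\ell^{\rm adv}_\gamma(D).
$$

This holds for all $\theta^\dagger$, $\nu$ and $\gamma$. Combining it with (9) proves the theorem. ∎

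## D Lower Bounds

*Proof of Theorem 5.* For (a) and (b) we reduce from Partition. Given positive integers $n_1,\dots,n_d$, it is NP-hard to decide whether $\sum_jn_j\xi_j=0$ for some $\xi\in\{\pm1\}^d$. Put $L=\sum_jn_j$, $q=(n_j/L)_j$ and $\beta=1/(4L)$. A sign vector with $|q\cdot\xi|<1/L$ is a solution. Below, $\xi$ denotes a sign vector of $x$.

(a) Let $H=2^{k-3}$ and $s=1/(\beta H)$. Define

$$
t(x)=s\beta-\sum_j\big||x_j|-s\big|-|q\cdot x|,\qquad\phi(x)=1-H\,t(x)_+ .
$$

The function $t$ is a unit in the third layer of a ReLU-net. The factor $H$ is produced by $k-3$ further layers with weights of magnitude $2$. Since $t(0)<0$, we have $\phi(0)=1$.

If $t(x)>0$, then $s|q\cdot\xi|\le|q\cdot x|+\|x-s\xi\|_1<s\beta$, so $\xi$ is a solution. Hence, without a solution, $t_+$ vanishes identically and all later units are constant. The units in the first three layers are $(\sqrt d+1)$-Lipschitz.

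If $\xi$ is a solution, then $\phi(s\xi)=0$ and $|s\xi|=32L\sqrt d\,2^{-k}$. This is at most $2^{-ck}$ for some $k\ge d$ that is polynomial in the length of the instance.

(b) Take $a=0$ and

$$
\phi(x)=\sum_j(x_j^2-1)^2+(q\cdot x)^2-\beta^2 .
$$

Then $\phi(0)>0$, and any solution $\xi$ has $\phi(\xi)<0$. Conversely, $\phi(x)\le0$ implies $|x-\xi|\le\beta$ and $|q\cdot x|\le\beta$. Then $|q\cdot\xi|\le2\beta<1/L$, so $\xi$ is a solution.

(c) Let $B$ be the complex unit ball, and let $e$ be uniform on the real unit sphere. The convex set $B_e=\{w\in B:|w\cdot e|<r\}$ omits the real point $re$.

For fixed $w=x+iy\in B$, the event $|w\cdot e|\ge r$ requires $|x\cdot e|>r|x|$ or $|y\cdot e|>r|y|$. By the spherical cap bound, its probability is at most $4e^{-dr^2/2}$.

Run the algorithm on $B$ and on $B_e$ with the same coins. The two runs agree unless a query of the first run lies in $B\setminus B_e$. The acceptance probabilities differ by at least $1/3$, so $4Te^{-dr^2/2}\ge1/3$. ∎
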